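\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\breg}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\hatc}{\hat{c}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Otilde}{\widetilde{O}}
\newcommand{\Duel}{\textnormal{\textsc{Duel}}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\allowdisplaybreaks

\title{Path-Length Regret in Multi-Armed Bandits\\ at an Additive Price}
\author{Claude}
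\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial $K$-armed bandits whose losses change gradually, and ask how the number of arms must enter a regret bound that scales with the path length $P=\sum_t\|\ell_t-\ell_{t-1}\|_1$. For oblivious adversaries, \citet{bubeck2019improved} left a gap between $\Omega(\sqrt{P})$ and $\Otilde(\min\{\sqrt{KP},\,K^{1/3}P^{1/3}T^{1/6}\})$ in the leading term. We close this gap up to a factor of $\sqrt{\log K}$. We give a parameter-free algorithm whose expected regret after any $T\ge K$ rounds is
\[
O\Big(K\log(eT/K)+\sqrt{V\log K}\Big),\qquad V=\sum\nolimits_t\|\ell_t-\ell_{t-1}\|_2^2\le P,
\]
and we prove that regret $\Omega(K\log(eT/K)+\sqrt{P})$ is unavoidable for every path-length budget $1\le P\le KT$. The same algorithm is near-optimal for the path length in every $\ell_q$ norm. Its guarantee also implies the known rates in terms of sparsity, variance and squared $\ell_\infty$ path length.
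\end{abstract}

\section{Introduction}

In the adversarial multi-armed bandit problem \citep{auer2002nonstochastic}, a learner picks one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. Its \emph{regret} against the best fixed arm is of order $\sqrt{KT}$ in the worst case. The loss sequences that force this rate redraw the loss of every arm in every round.

Many environments move far less. Consider a dispatcher that sends each job to one of thousands of servers and observes the resulting delay. Over a day every server passes through busy and idle periods, but between two consecutive jobs only a few servers change state. \emph{Path-length bounds} are meant for this situation. They measure the difficulty of a loss sequence $\ell_1,\dots,\ell_T\in[0,1]^K$ through its increments $\delta_t=\ell_t-\ell_{t-1}$, for example by
\[
P_T=\sum_{t=2}^T\|\delta_t\|_1
\qquad\text{or by the smaller quantity}\qquad
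V_T=\sum_{t=2}^T\|\delta_t\|_2^2 .
\]

The first path-length bounds under bandit feedback are due to \citet{wei2018more}, who obtained regret $\Otilde(\sqrt{KP_T})$.\footnote{When discussing earlier bounds we omit additive terms that are polynomial in $K$ and $\log T$.} Since $P_T$ already sums over the arms, the factor $K$ looks redundant: the worst-case construction only gives a lower bound of $\Omega(\sqrt{P_T})$. \citet{bubeck2019improved} showed that the factor is nevertheless necessary against an adaptive adversary. They also showed that oblivious adversaries are different, by giving an algorithm with regret $\Otilde(K^{1/3}P_T^{1/3}T^{1/6})$ against them, an improvement when $P_T\ge T/K$. This left the oblivious case open by a factor as large as $\sqrt K$, and to our knowledge the gap has not been narrowed since. The recent bound $\Otilde\big(\sqrt{K\sum_t\|\delta_t\|_\infty^2}\big)$ of \citet{zhang2026toward} is of second order in the increments, but it retains the factor $K$. If a single arm changes in each round, the best guarantee provided by these results is $\Otilde(K^{1/3}\sqrt T)$.

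We therefore ask: \emph{against an oblivious adversary, must the path length be multiplied by a power of the number of arms?} We show that it need not. Up to a factor of $O(\sqrt{\log K})$, the minimax regret is
\[
K\log(eT/K)+\sqrt{P_T},
\]
and the same is true with $V_T$ in place of $P_T$. In particular, when a constant number of arms change per round, the leading term of our bound equals that of the full-information bounds of \citet{chiang2012online} and \citet{rakhlin2013online}, and bandit feedback costs only the additive term.

\subsection{Summary of our contributions}

Our results are as follows.
\begin{itemize}[leftmargin=*]
\item We give an algorithm (Section~\ref{sec:upper}) with expected regret
\[
O\Big(K\log(eT/K)+\sqrt{V_T\log K}\Big).
\]
It needs to know neither $T$ nor $V_T$. The guarantee holds even if the adversary is adaptive, provided that it learns each action one round late. Thus the $\sqrt{KP_T}$ lower bound of \citet{bubeck2019improved} depends on the adversary reacting to the most recent action.

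\item We prove a lower bound (Section~\ref{sec:lower}) for a budget $B\ge 1$ on $\sum_t\|\delta_t\|_q$, for any $q\in[1,\infty]$. Every algorithm suffers regret
\[
\Omega\Big(K\log(eT/K)+\sqrt{K^{1-1/q}B}\Big)
\]
on some fixed loss sequence. Hence our algorithm is optimal up to $O(\sqrt{\log K})$ for all $q$ at once. Its additive term is optimal up to a constant, even for sequences in which one arm changes once.
\end{itemize}

Table~\ref{tab:compare} compares the leading terms. Each of the earlier ones is at least $\sqrt{V_T}/2$, and each can exceed $\sqrt{V_T}$ by a power of $K$. For example, this happens to all of them when the arms take turns flipping their loss between $0$ and $1$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Reference & Leading term & Relation to $V_T$\\
\hline
\citet{wei2018more} & $\sqrt{KP_T}$ & $V_T\le P_T$\\
\citet{bubeck2019improved} & $K^{1/3}P_T^{1/3}T^{1/6}$ & $V_T\le P_T\le KT$\\
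\citet{bubeck2019improved} & $\sqrt{K\sum_t\|\delta_t\|_\infty}$ & $V_T\le K\sum_t\|\delta_t\|_\infty$\\
\citet{zhang2026toward} & $\sqrt{K\sum_t\|\delta_t\|_\infty^2}$ & $V_T\le K\sum_t\|\delta_t\|_\infty^2$\\
\citet{bubeck2018sparsity} & $\sqrt{\sum_t\|\ell_t-\bar\ell\|_2^2}$ & $V_T\le 4\sum_t\|\ell_t-\bar\ell\|_2^2$\\
Theorem~\ref{thm:upper} & $\sqrt{V_T}$ & \\
\hline
\end{tabular}
\caption{Regret against oblivious adversaries, without logarithmic factors and additive terms. Here $\bar\ell$ is the average loss vector.}
\label{tab:compare}
\end{table}

\subsection{Overview of main ideas and techniques}

Our starting point is the work of \citet{erez2024real} on bandit multiclass classification. Following \citet{bubeck2018sparsity}, they run follow-the-regularized-leader (FTRL) with the sum of an entropy and a log-barrier. Since many hypotheses predict the same label, their loss estimates have the form
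\[
z\cdot\frac{\one_A}{p(A)},
\]
where $A$ is a whole \emph{set} of hypotheses, $p(A)$ is its current weight, and $z$ may be negative. They show that the log-barrier keeps such updates stable at an additive cost. If the estimate is formed with probability about $p(A)$, it then contributes $O(\eta z^2)$ to the expected regret at learning rate $\eta$, regardless of the size and the weight of $A$. We apply this principle in a problem without contexts, with sets $A$ that the learner designs for itself.

The numbers $z$ come from comparing two arms in two consecutive rounds. The difference between two arms can be large even if neither moves, so the term $\eta z^2$ must be paid for. We pay for it with the device of \citet{bubeck2019improved}: an arm that has just returned a small loss is a little more likely to be played again. Within a fixed pair of arms, an exact identity shows that this gains a multiple of $z^2$, up to an error proportional to the squared increments of the two arms.

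The main difficulty is to choose the pairs, since each arm is charged for every comparison that it takes part in. Suppose that one arm holds half of the weight. If partners are drawn from $p$, this arm is the partner of all the others and its increments are charged $\Omega(K)$ times, which brings back the factor $K$. Uniformly drawn partners would spread the charge, but they would force us to play bad arms. Instead, we sort the arms by weight and compare each one to a window of \emph{lighter} arms. This determines the losses only up to one offset per window. To recover the offsets, we compare neighboring windows and assign the outcome to all the arms below them at once, using a set-valued estimate as above. The resulting estimator is unbiased up to a common shift, plays no arm more often than $p$ allows, and charges each arm $O(1)$ times (Lemma~\ref{lem:probes}).

For the additive term in the lower bound we adapt the construction of \citet{erez2024real}, in which a safe default label competes with one hidden example--label pair. Here time windows take the place of examples. A fixed arm cannot fall back on the default outside its window, so the windows must grow geometrically, and there is room for $\Theta(\log(eT/K))$ of them.

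\subsection{Open problems and future work}

Our results leave the following questions.
\begin{enumerate}[label=(\roman*)]
\item \textbf{The remaining logarithm.} Our bounds agree up to a constant when the additive term dominates, and differ by up to $\sqrt{\log K}$ otherwise. We do not determine whether this factor is needed.
\item \textbf{High-probability bounds.} We bound the regret only in expectation. The estimates for a light arm have large variance, and we do not know whether the same rate holds with high probability.
\item \textbf{Structured action sets.} Our choice of pairs relies on sorting a probability vector. It would be interesting to find an analogue for combinatorial semi-bandits that removes the number of base arms from the leading term.
\end{enumerate}

\subsection{Additional related work}

\paragraph{Path-length bounds.}
Under full information, such bounds follow from using the previous loss vector as a prediction of the next \citep{chiang2012online,rakhlin2013online}. \citet{chiang2013beating} obtained bounds in the squared Euclidean path length for bandit convex optimization, with two queries per round and polynomial factors in the dimension. \citet{ito2021parameter} combined the rate $\sqrt{KP_T}$ with other data-dependent guarantees. The works closest to ours are \citet{bubeck2019improved} and \citet{zhang2026toward}. The former introduced the bias toward the last arm, and separately used a hybrid regularizer for its oblivious bound. The latter showed that this bias gives second-order guarantees against oblivious adversaries. Our Lemma~\ref{lem:duel} is a two-arm, two-round form of that effect.

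\paragraph{Sparsity and variance.}
Bounds in terms of the variance of the losses go back to \citet{hazan2011better}, and sparse bandits were studied by \citet{kwon2016gains}. \citet{bubeck2018sparsity} removed the polynomial dependence on $K$ from the leading term in both problems. These results require the losses to stay near one fixed vector, whereas a sequence of small path length may travel across the whole cube. For policy classes, \citet{erez2024real} determined the benefit of sparsity, and \citet{wei2020taking} studied the benefit of loss predictions.

\section{Problem setup}

\paragraph{Multi-armed bandits.}
There are $K\ge2$ arms, indexed by $[K]$. Each round $t=1,2,\dots$ proceeds as follows:
\begin{enumerate}[label=(\roman*)]
\item The environment fixes a loss vector $\ell_t\in[0,1]^K$;
\item The learner picks an arm $a_t\in[K]$, possibly at random;
\item The learner suffers and observes $\ell_{t,a_t}$, and sees nothing else.
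\end{enumerate}

\paragraph{Learning objective.}
The expected regret (or pseudo-regret) after $T$ rounds is
\[
\regret_T=\max_{i\in[K]}\E\bigg[\sum_{t=1}^T(\ell_{t,a_t}-\ell_{t,i})\bigg].
\]
For $t\ge 2$ let $\delta_t=\ell_t-\ell_{t-1}$. We write $V_T=\sum_{t=2}^T\|\delta_t\|_2^2$ and $P_{T,q}=\sum_{t=2}^T\|\delta_t\|_q$, so that $P_T=P_{T,1}$. Since $\|\delta_t\|_\infty\le1$, H\"older's inequality gives
\begin{equation}\label{eq:norms}
V_T\le P_T\le K^{1-1/q}P_{T,q}\qquad\text{for all } q\in[1,\infty].
\end{equation}

\paragraph{Types of environment.}
We consider two kinds of adversary, each of which may use private randomness.
\begin{itemize}[leftmargin=*]
\item An \emph{oblivious} adversary fixes all loss vectors before the first round.
\item A \emph{lagged} adversary chooses $\ell_t$ as a function of $a_1,\dots,a_{t-2}$.
\end{itemize}
Every oblivious adversary is lagged. Our upper bound holds for lagged adversaries, and our lower bound uses deterministic oblivious ones.

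\paragraph{Notation.}
Logarithms are natural unless a base is shown. We denote by $\Delta_K^\circ$ the set of probability vectors on $[K]$ with positive entries. For $A\subseteq[K]$, the indicator vector of $A$ is $\one_A$, and $p(A)=\sum_{i\in A}p_i$. We write $\one=\one_{[K]}$ and $\ee_i=\one_{\{i\}}$. Inequalities between vectors hold coordinatewise.

\section{Main algorithm and upper bounds}\label{sec:upper}

The algorithm works in \emph{blocks} of two rounds. Block $n$ consists of rounds $2n-1$ and $2n$, and its loss vector is $c_n=\ell_{2n-1}+\ell_{2n}$. A lagged adversary has committed to both loss vectors of a block by the time the block starts. This is the only property of the adversary that we use. We first reduce the estimation of $c_n$ to comparisons between pairs of arms, and then present the algorithm and its analysis.

\subsection{Reduction to pairwise comparisons}

Consider a block whose two loss vectors are $f$ and then $h$. The procedure $\Duel(i,j,\alpha)$ takes two arms and a number $\alpha\in[0,1/4]$. It plays the block and returns a pair $(D,Z)$, where $D$ estimates the difference between the arms and $Z$ measures how much they moved. If $i=j$, it plays $i$ twice and returns $(0,0)$. Otherwise it does the following.
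\begin{itemize}[leftmargin=*]
\item Draw a uniform sign $\sigma$. Set $(a,b)=(i,j)$ if $\sigma=1$, and $(a,b)=(j,i)$ if $\sigma=-1$.
\item In the first round play $a$, observe $f_a$, and set $r=\frac12+\alpha f_a$.
\item In the second round, with probability $r$, play $b$ and return $D=2\sigma(f_a-h_b)/r$ and $Z=0$. With the remaining probability, play $a$ again and return $D=0$ and $Z=(h_a-f_a)^2/(2(1-r))$.
\end{itemize}

\begin{lemma}\label{lem:duel}
Fix $f,h\in[0,1]^K$ and put $c=f+h$ and $\delta=h-f$. Let $L$ be the total loss of $\Duel(i,j,\alpha)$ in its two rounds. Then $|D|\le4$, $0\le Z\le2$, and
\begin{gather*}
\E[D]=c_i-c_j,\qquad \E[Z]=\tfrac14\,\mathbb{I}[i\ne j]\,(\delta_i^2+\delta_j^2),\\
\E[L]\le\frac{c_i+c_j}{2}-\frac{\alpha}{16}\E[D^2]+\alpha\,\E[Z].
\end{gather*}
\end{lemma}

Next we specify which duels to hold. A \emph{probe} is a triple $\gamma=(A_\gamma,\mu_\gamma,\nu_\gamma)$, where $A_\gamma$ is a nonempty set of arms and $\mu_\gamma,\nu_\gamma$ are distributions on $[K]$. To run it, we draw $I\sim\mu_\gamma$ and $I'\sim\nu_\gamma$ independently, hold a duel between them, and assign the outcome to every arm of $A_\gamma$. The drawn arms need not belong to $A_\gamma$. The \emph{charge} of the probe to arm $j$ is
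\[
\kappa_\gamma(j)=\prob\big[I\ne I'\text{ and }j\in\{I,I'\}\big].
\]

Given $p\in\Delta_K^\circ$, we construct a family of probes $\calG(p)$. Relabel the arms so that $p_1\le\dots\le p_K$, and let $S_i=p_1+\dots+p_i$ with $S_0=0$. We partition $(0,1]$ in two ways, into the intervals
\[
U_i=(S_{i-1},S_i]\quad(i\in[K])\qquad\text{and into}\qquad J_s=(2^{-s-1},2^{-s}]\quad(s=0,1,\dots).
\]
Let $\rho_s$ be the distribution of the arm whose interval contains a uniform point of $J_s$. That is, $\rho_s(j)=2^{s+1}|U_j\cap J_s|$, where $|\cdot|$ denotes length. The \emph{level} $s(i)$ of arm $i$ is defined by $S_i\in J_{s(i)}$, and we let $A_s=\{i:s(i)\ge s\}$. The family $\calG(p)$ consists of
\begin{itemize}[leftmargin=*]
\item an \emph{arm probe} $(\{i\},\ \ee_i,\ \rho_{s(i)+1})$ for each $i\in[K]$, and
\item a \emph{level probe} $(A_s,\ \rho_{s+1},\ \rho_s)$ for each $s$ with $1\le s\le s(1)$.
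\end{itemize}

\begin{lemma}\label{lem:probes}
For every $p\in\Delta_K^\circ$, the following hold, with sums over $\gamma\in\calG(p)$.
\begin{enumerate}[label=(\alph*)]
\item For every $c\in\R^K$, $\ \sum_\gamma\big((\mu_\gamma-\nu_\gamma)\cdot c\big)\one_{A_\gamma}=c-(\rho_1\cdot c)\one$.
\item $\sum_\gamma p(A_\gamma)(\mu_\gamma+\nu_\gamma)\le 11p$.
\item For every arm $j$, $\ \sum_\gamma\kappa_\gamma(j)\le13$.
\end{enumerate}
\end{lemma}

Part (a) says that the probes recover $c$ up to a common shift. By part (b), we can run each probe with probability $p(A_\gamma)/6$ without overplaying any arm. Indeed, the residual vector
\begin{equation}\label{eq:res}
p^{\res}=p-\frac1{12}\sum_{\gamma\in\calG(p)}p(A_\gamma)(\mu_\gamma+\nu_\gamma)
\end{equation}
is nonnegative, and its entries sum to $1-\sum_\gamma p(A_\gamma)/6$. Part (c) is what removes $K$ from the leading term.

\subsection{Algorithm for gradually changing losses}

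Algorithm~\ref{alg:main} runs FTRL over the blocks with the regularizer
\[
R_\beta(p)=\lambda\big(\beta H(p)+\psi(p)\big),\qquad
H(p)=\sum_{i=1}^Kp_i\log(Kp_i),\qquad
\psi(p)=-\sum_{i=1}^K\log(Kp_i),
\]
where $\lambda=4608$. We have not optimized the constants. Both $H$ and $\psi$ are nonnegative on $\Delta_K^\circ$, and $H\le\log K$. The weight $\beta$ of the entropy grows with the movement observed so far, in the manner of AdaHedge \citep{derooij2014follow}.

\begin{algorithm}[h]
\caption{FTRL with probes}\label{alg:main}
\begin{algorithmic}[1]
\STATE Initialize $\beta_1=1$
\FOR{blocks $n=1,2,\dots$}
\STATE Compute $p_n=\argmin_{p\in\Delta_K^\circ}\big\{p\cdot\sum_{m<n}\hatc_m+R_{\beta_n}(p)\big\}$
\STATE Draw one probe or one arm: probe $\gamma\in\calG(p_n)$ has probability $p_n(A_\gamma)/6$, and arm $i$ has probability $p^{\res}_{n,i}$
\IF{an arm was drawn}
\STATE Play it twice, and set $\alpha_n=D_n=Z_n=0$ and $\hatc_n=0$
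\ELSE
\STATE For the drawn probe $\gamma$, sample $I\sim\mu_\gamma$ and $I'\sim\nu_\gamma$ independently, and set
\[
\alpha_n=\frac{1}{4(1+\beta_np_n(A_\gamma))},\qquad
(D_n,Z_n)=\Duel(I,I',\alpha_n),\qquad
\hatc_n=6D_n\frac{\one_{A_\gamma}}{p_n(A_\gamma)}
\]
\ENDIF
\STATE Update $\beta_{n+1}=\beta_n+\alpha_nZ_n/(\lambda\log K)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our main result is the following guarantee.

\begin{theorem}\label{thm:upper}
For every lagged adversary and every $T\ge K\ge2$, Algorithm~\ref{alg:main} satisfies
\[
\regret_T\le 4608\,K\log(eT/K)+90\sqrt{\E[V_T]\log K}.
\]
\end{theorem}

Together with \eqref{eq:norms}, this covers the path length in every norm. The case $q=1$ answers the question posed in the introduction.

\begin{corollary}\label{cor:norms}
On every fixed loss sequence, for all $T\ge K\ge 2$ and all $q\in[1,\infty]$, Algorithm~\ref{alg:main} satisfies
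\[
\regret_T=O\Big(K\log(eT/K)+\sqrt{K^{1-1/q}P_{T,q}\log K}\Big).
\]
\end{corollary}

\subsection{Regret analysis}

We outline the argument here. The full proof, including the two lemmas above, is in Appendix~\ref{app:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:upper} (sketch)]
Let $L_n$ be the learner's loss in block $n$, and let $\E_n$ condition on the earlier blocks. By Lemma~\ref{lem:probes}(a), $\hatc_n$ is an unbiased estimate of $c_n$ up to a shift, which does not affect the regret. Lemma~\ref{lem:duel} and \eqref{eq:res} give
\[
\E_n[L_n]\le p_n\cdot c_n-\tfrac1{16}\E_n[\alpha_nD_n^2]+\E_n[\alpha_nZ_n].
\]
We chose $\alpha_n$ so that the stability term of FTRL on the estimate $\hatc_n$ is at most $\alpha_nD_n^2/16$. It is therefore canceled by the negative term above. The log-barrier is needed at this point: with entropy alone, light sets would call for a value of $\alpha_n$ much larger than a duel allows.

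After $M$ blocks, what remains is the range of the regularizer, of order $K\log(eT/K)+\beta_{M+1}\log K$, and the sum $\sum_n\alpha_nZ_n$, which is at most $\lambda\beta_{M+1}\log K$ by the update rule. The probability of a probe times its value of $\alpha_n$ is $O(1/\beta_n)$. Hence Lemma~\ref{lem:probes}(c) yields
\[
\E_n[\alpha_nZ_n]=O\big(\|\delta_{2n}\|_2^2/\beta_n\big).
\]
It follows that $\E[\beta_{M+1}^2]=O(1+\E[V_T]/\log K)$, which gives the theorem.
\end{proof}

\section{Lower bound}\label{sec:lower}

We now show that Corollary~\ref{cor:norms} is tight up to $O(\sqrt{\log K})$ for every $q$. Since $V_T\le P_T$, the case $q=1$ shows the same for Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $T\ge K\ge2$, $q\in[1,\infty]$ and $1\le B\le K^{1/q}T$. For every algorithm, which may be randomized and may know $T$, $q$ and $B$, there is a fixed loss sequence with $P_{T,q}\le B$ on which
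\[
\regret_T\ge\frac1{48}\max\Big\{K\log(eT/K),\ \sqrt{K^{1-1/q}B}\Big\}.
\]
\end{theorem}

The upper limit on $B$ loses nothing, as every sequence has $P_{T,q}\le K^{1/q}T$. The second term is the standard consequence of the lower bound of \citet{auer2002nonstochastic} on a shortened horizon. The first term follows the dichotomy of \citet{erez2024real}. Hiding a good arm in an unexplored time interval is also a familiar argument against interval regret bounds for bandits \citep{daniely2015strongly}. The details are in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower} (sketch)]
For the first term, give a default arm loss $1/2$ and all other arms loss $1$. Divide time into $C=\Theta(\log(eT/K))$ windows of geometrically growing length, the first of length at least $CK$. At the start of one hidden window, the loss of one hidden arm may drop to $0$ for good. A learner that tries every arm in every window pays $\Omega(CK)$ if no drop occurs. A learner that skips some arm in some window may miss the drop. Because that window is much longer than all the earlier ones together, the regret is then proportional to its length, which is again $\Omega(CK)$.
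\end{proof}

\appendix

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

Write $\breg_R(y,p)=R(y)-R(p)-\nabla R(p)\cdot(y-p)$ for the Bregman divergence of $R$. Besides Lemmas~\ref{lem:duel} and~\ref{lem:probes}, we need two facts about FTRL. The first is the usual regret inequality for a nondecreasing sequence of regularizers.

\begin{lemma}\label{lem:ftrl}
For every $M\ge1$ and $p^\star\in\Delta_K^\circ$, the iterates of Algorithm~\ref{alg:main} satisfy
\[
\sum_{n=1}^M\hatc_n\cdot(p_n-p^\star)\le R_{\beta_{M+1}}(p^\star)+\sum_{n=1}^M\Big(\hatc_n\cdot(p_n-p_{n+1})-\breg_{R_{\beta_n}}(p_{n+1},p_n)\Big).
\]
\end{lemma}

The second is a version of the stability of set-valued estimates established by \citet{erez2024real}. We keep the curvature of both regularizers in the bound, so that it stays bounded as $p(A)\to0$.

\begin{lemma}\label{lem:stability}
Let $p,y\in\Delta_K^\circ$, let $A\subseteq[K]$ be nonempty, and let $\beta\ge0$ and $|z|\le\lambda/2$. Then
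\[
\frac{z\,\one_A}{p(A)}\cdot(p-y)-\breg_{R_\beta}(y,p)\le\frac{2z^2}{\lambda(1+\beta p(A))}.
\]
\end{lemma}

We first derive the theorem and then prove the four lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The claimed bound is concave in $\E[V_T]$, so we may condition on the adversary's private randomness and assume that it is deterministic. Each block then has finitely many outcomes, and all expectations below are finite sums. Let $M=\lfloor T/2\rfloor$, let $L_n$ be the learner's loss in block $n$, and let $\E_n$ denote expectation given the first $n-1$ blocks. These blocks determine $p_n$ and $\beta_n$. Since the adversary is lagged, they also determine $\ell_{2n-1}$ and $\ell_{2n}$. Sums over $\gamma$ range over $\calG(p_n)$.

\emph{Step 1: one block.}
Apply Lemma~\ref{lem:duel} conditionally on the probe and on $I,I'$. By Lemma~\ref{lem:probes}(a),
\begin{equation}\label{eq:unbiased}
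\E_n[\hatc_n]=\sum_\gamma\big((\mu_\gamma-\nu_\gamma)\cdot c_n\big)\one_{A_\gamma}=c_n-\theta_n\one
\end{equation}
for some scalar $\theta_n$. By \eqref{eq:res},
\begin{align}
\E_n\Big[L_n+\frac{\alpha_nD_n^2}{16}-\alpha_nZ_n\Big]
\le p_n^{\res}\cdot c_n+\sum_\gamma\frac{p_n(A_\gamma)}6\cdot\frac{(\mu_\gamma+\nu_\gamma)\cdot c_n}2
=p_n\cdot c_n.\label{eq:blockloss}
\end{align}
By Lemma~\ref{lem:probes}(c),
\begin{align}
\E_n[\alpha_nZ_n]
&=\sum_\gamma\frac{p_n(A_\gamma)}6\cdot\frac1{4(1+\beta_np_n(A_\gamma))}\cdot\frac14\sum_{j=1}^K\kappa_\gamma(j)\,\delta_{2n,j}^2\notag\\
&\le\frac1{96\beta_n}\sum_{j=1}^K\delta_{2n,j}^2\sum_\gamma\kappa_\gamma(j)
\le\frac{\|\delta_{2n}\|_2^2}{7\beta_n}.\label{eq:charge}
\end{align}

\emph{Step 2: canceling the stability term.}
Suppose that probe $\gamma$ is drawn in block $n$. We use Lemma~\ref{lem:stability} with $z=6D_n$, which satisfies $|z|\le24\le\lambda/2$. Since $\lambda=72\cdot64$,
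\begin{equation}\label{eq:stab}
\hatc_n\cdot(p_n-p_{n+1})-\breg_{R_{\beta_n}}(p_{n+1},p_n)\le\frac{72D_n^2}{\lambda(1+\beta_np_n(A_\gamma))}=\frac{\alpha_nD_n^2}{16}.
\end{equation}
If an arm is drawn, then $\hatc_n=0$ and the left side is at most $0=\alpha_nD_n^2/16$.

Fix an arm $i^\star$. Let $\varepsilon=K/T\le1$ and $p^\star=(1-\varepsilon)\ee_{i^\star}+\varepsilon\one/K$. Then $H(p^\star)\le\log K$, and $\psi(p^\star)\le K\log(T/K)$ because $Kp_i^\star\ge\varepsilon$ for all $i$. As $\one\cdot(p_n-p^\star)=0$, we obtain from \eqref{eq:unbiased} and \eqref{eq:blockloss}, and then from Lemma~\ref{lem:ftrl} and \eqref{eq:stab}, that
\begin{align}
\E\sum_{n=1}^M(L_n-p^\star\cdot c_n)
&\le\E\sum_{n=1}^M\Big(\hatc_n\cdot(p_n-p^\star)-\frac{\alpha_nD_n^2}{16}+\alpha_nZ_n\Big)\notag\\
&\le\E\Big[R_{\beta_{M+1}}(p^\star)+\sum_{n=1}^M\alpha_nZ_n\Big]\notag\\
&\le\lambda K\log(T/K)+2\lambda\log K\cdot\E[\beta_{M+1}].\label{eq:main}
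\end{align}
The last line uses $\sum_{n\le M}\alpha_nZ_n=(\beta_{M+1}-1)\lambda\log K$.

\emph{Step 3: the growth of $\beta_n$.}
Since $0\le\alpha_nZ_n\le1/2$, we have $0\le\beta_{n+1}-\beta_n\le1\le\beta_n$. Therefore
\[
\beta_{n+1}^2-\beta_n^2\le3\beta_n(\beta_{n+1}-\beta_n)=\frac{3\beta_n\alpha_nZ_n}{\lambda\log K}.
\]
We take expectations, apply \eqref{eq:charge} and sum over $n$. With Jensen's inequality, this gives
\[
\E[\beta_{M+1}]\le\sqrt{1+\frac{3\,\E[V_T]}{7\lambda\log K}}\le1+\sqrt{\frac{3\,\E[V_T]}{7\lambda\log K}}.
\]

\emph{Step 4: conclusion.}
Replacing $p^\star$ by $\ee_{i^\star}$ in \eqref{eq:main} costs at most $2M\varepsilon\le K$. If $T$ is odd, the last round costs at most $1$. As $i^\star$ was arbitrary,
\[
\regret_T\le\lambda K\log(T/K)+2\lambda\log K+K+1+2\sqrt{3\lambda/7}\,\sqrt{\E[V_T]\log K}.
\]
Finally, $2\sqrt{3\lambda/7}<90$, and $\log K\le K/e$ implies $2\lambda\log K+K+1\le\lambda K$.
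\end{proof}

\subsection{Proof of Lemma~\ref{lem:duel}}

\begin{proof}
If $i=j$, then $L=c_i$ and $D=Z=0$, so all the claims hold. Let $i\ne j$, and write $r_i=\frac12+\alpha f_i$ and $r_j=\frac12+\alpha f_j$. Both lie in $[\frac12,\frac34]$, which gives $|D|\le4$ and $0\le Z\le2$. Averaging over $\sigma$ and the second draw,
\[
\E[D]=(f_i-h_j)-(f_j-h_i)=c_i-c_j,\qquad \E[Z]=\tfrac14(\delta_i^2+\delta_j^2).
\]
The first arm played is uniform on $\{i,j\}$. The second is $i$ with probability
\[
\tfrac12(1-r_i)+\tfrac12r_j=\tfrac12-\tfrac\alpha2(f_i-f_j).
\]
Writing $X=(f_i-f_j)(h_i-h_j)$, we thus have
\begin{equation}\label{eq:duelloss}
\E[L]=\frac{c_i+c_j}2-\frac\alpha2X.
\end{equation}
Expanding the squares gives the identity $(f_i-h_j)^2+(f_j-h_i)^2=\delta_i^2+\delta_j^2+2X$. Hence
\[
\E[D^2]=\frac{2(f_i-h_j)^2}{r_i}+\frac{2(f_j-h_i)^2}{r_j}\le4(\delta_i^2+\delta_j^2)+8X=16\,\E[Z]+8X.
\]
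So $X\ge\E[D^2]/8-2\,\E[Z]$, and substituting into \eqref{eq:duelloss} proves the last claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:probes}}

\begin{proof}
The intervals $J_s$ partition $(0,1]$, and $A_s=\{i:S_i\le2^{-s}\}$ is an initial segment of the sorted arms. Therefore
\begin{equation}\label{eq:facts}
\sum_{s\ge0}2^{-s-1}\rho_s=p,\qquad p(A_s)\le2^{-s}\quad\text{for all }s\ge0.
\end{equation}
For $s\le s(1)$ the set $A_s$ contains arm $1$, so the level probes are well defined.

\emph{(a)} Arm $i$ belongs to the set of its own arm probe and to the sets of the level probes with $1\le s\le s(i)$. All of these exist, since $s(i)\le s(1)$. The $i$th coordinate of the sum is therefore
\[
c_i-\rho_{s(i)+1}\cdot c+\sum_{s=1}^{s(i)}(\rho_{s+1}-\rho_s)\cdot c=c_i-\rho_1\cdot c.
\]

\emph{(b)} The arms of level $s$ lie in $A_s$. By \eqref{eq:facts}, the arm probes contribute
\[
\sum_{i=1}^Kp_i\big(\ee_i+\rho_{s(i)+1}\big)\le p+\sum_{s\ge0}2^{-s}\rho_{s+1}\le5p,
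\]
and the level probes contribute at most $\sum_{s\ge1}2^{-s}(\rho_{s+1}+\rho_s)\le4p+2p$.

\emph{(c)} Fix an arm $j$. Let $O_s$ be the open interval $(2^{-s-2},2^{-s})$, the interior of $J_{s+1}\cup J_s$. Every real number lies in $O_s$ for at most two values of $s$.

The arm probe of $j$ itself charges $j$ at most $1$.

The arm probe of an arm $i\ne j$ of level $s$ charges $j$ exactly $\rho_{s+1}(j)$, which is at most $2^{s+2}p_j$. Suppose that this charge is positive, so that $U_j$ meets $J_{s+1}$. Then $S_{j-1}<2^{-s-1}<S_i$, which gives $j\le i$ and hence $j<i$. It follows that
\[
p_j\le p_i\qquad\text{and}\qquad2^{-s-2}<S_j<S_i\le2^{-s}.
\]
In particular $S_j\in O_s$, so at most two levels $s$ contribute. By \eqref{eq:facts}, at most $2^{-s}/p_j$ arms of level $s$ have weight at least $p_j$. The total charge of these probes is thus at most $2\cdot(2^{-s}/p_j)\cdot2^{s+2}p_j=8$.

Finally, consider the level probe $s$. If neither $S_{j-1}$ nor $S_j$ lies in $O_s$, then $U_j$ either contains $O_s$ or is disjoint from it. In the first case both draws equal $j$, and in the second case neither does. Either way the charge is zero. So at most four level probes charge $j$, each by at most $1$.

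Altogether the charge is at most $1+8+4=13$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ftrl}}

\begin{proof}
Let $F_n(p)=p\cdot\sum_{m<n}\hatc_m+R_{\beta_n}(p)$. This function is strictly convex and tends to infinity at the boundary of the simplex. So it has a unique minimizer $p_n\in\Delta_K^\circ$, and $\nabla F_n(p_n)\cdot(y-p_n)=0$ for all $y\in\Delta_K^\circ$. Since $H\ge0$ and $\beta_{n+1}\ge\beta_n$,
\[
F_{n+1}(p_{n+1})\ge F_n(p_{n+1})+\hatc_n\cdot p_{n+1}
=F_n(p_n)+\breg_{R_{\beta_n}}(p_{n+1},p_n)+\hatc_n\cdot p_{n+1}.
\]
Sum over $n\le M$, and use $F_1(p_1)\ge0$ and $F_{M+1}(p_{M+1})\le F_{M+1}(p^\star)$. The result is
\[
\sum_{n=1}^M\Big(\hatc_n\cdot p_{n+1}+\breg_{R_{\beta_n}}(p_{n+1},p_n)\Big)\le\sum_{n=1}^M\hatc_n\cdot p^\star+R_{\beta_{M+1}}(p^\star).
\]
Adding $\sum_n\hatc_n\cdot p_n$ to both sides and rearranging gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stability}}

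\begin{proof}
Let $w=p(A)$, and define $u>-1$ by $y(A)=(1+u)w$. The linear term in the lemma equals $-zu$. The functions $\phi(x)=x\log x-x+1$ and $\chi(x)=x-1-\log x$ are convex and nonnegative on $(0,\infty)$. We drop the coordinates outside $A$ and apply Jensen's inequality with the weights $p_i/w\le 1$:
\begin{align*}
\breg_H(y,p)&=\sum_{i=1}^Kp_i\,\phi(y_i/p_i)\ge w\sum_{i\in A}\frac{p_i}w\,\phi(y_i/p_i)\ge w\,\phi(1+u),\\
\breg_\psi(y,p)&=\sum_{i=1}^K\chi(y_i/p_i)\ge\sum_{i\in A}\frac{p_i}w\,\chi(y_i/p_i)\ge\chi(1+u).
\end{align*}
It therefore suffices to bound $-zu-G(u)$ over $u>-1$, where
\[
G(u)=\lambda\big(\beta w\,\phi(1+u)+\chi(1+u)\big).
\]
Put $\Lambda=\lambda(1+\beta w)$. We have $G(0)=G'(0)=0$, and
\[
G'(u)=\lambda\Big(\beta w\log(1+u)+\frac u{1+u}\Big),\qquad
G''(u)=\lambda\Big(\frac{\beta w}{1+u}+\frac1{(1+u)^2}\Big).
\]
For $u\ge1$ we have $G'(u)\ge\lambda/2\ge|z|$, so $-zu-G(u)$ is nonincreasing there, and we may assume $u\le1$. On $(-1,1]$ we have $G''\ge\Lambda/4$, and hence
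\[
-zu-G(u)\le-zu-\frac{\Lambda u^2}8\le\frac{2z^2}\Lambda.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Construction of the hard instances}

Let $C=1+\lfloor\log_{64}(T/K)\rfloor$. Set $\tau_0=0$ and $\tau_s=8^{C+s-2}K$ for $s\in[C]$. \emph{Window} $s$ consists of the rounds $\tau_{s-1}+1,\dots,\tau_s$. These choices satisfy
\begin{equation}\label{eq:windows}
\tau_C=64^{C-1}K\le T,\qquad\tau_{s-1}\le\tau_s/8,\qquad\tau_s\ge8^{C-1}K\ge CK\qquad(s\in[C]).
\end{equation}
Also, $\log(eT/K)\le1+C\log64\le6C$.

\paragraph{Definition of $\calI_0$ and $\calI_{s,j}$.}
In the instance $\calI_0$, arm $K$ has loss $1/2$ and every other arm has loss $1$, in all rounds. For $s\in[C]$ and $j\in[K-1]$, the instance $\calI_{s,j}$ is the same, except that arm $j$ has loss $0$ in all rounds $t>\tau_{s-1}$. In each of these instances at most one coordinate changes, and it does so once. Hence $P_{T,q}\le1\le B$.

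\subsection{Proof of Theorem~\ref{thm:lower}}

We use the following consequence of Theorem~5.1 of \citet{auer2002nonstochastic}. For every $K\ge2$, every horizon $T'\ge 1$ and every algorithm, there is a fixed sequence of $T'$ loss vectors in $[0,1]^K$ on which the expected regret is at least $\frac1{20}\min\{\sqrt{KT'},T'\}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an algorithm. We first show that its regret is at least $CK/8\ge K\log(eT/K)/48$ on one of the instances above. Let $E_{s,j}$ be the event that arm $j$ is never played in window $s$, and let $\prob_0$ denote probability under $\calI_0$.

Suppose that $\prob_0[E_{s,j}]\le1/2$ for all $s\in[C]$ and $j\in[K-1]$. Then under $\calI_0$ the expected number of plays of arms other than $K$ is at least $C(K-1)/2$. Each of them adds $1/2$ to the regret, so the regret is at least $C(K-1)/4\ge CK/8$.

Otherwise, $\prob_0[E_{s,j}]>1/2$ for some $s$ and $j$. Run the algorithm on $\calI_0$ and on $\calI_{s,j}$ with the same internal randomness. Up to round $\tau_s$, the two runs receive the same feedback until arm $j$ is first played in window $s$. So $E_{s,j}$ has the same probability in both. Under $\calI_{s,j}$ and on this event, each of the first $\tau_s$ rounds costs the learner at least $1/2$. The total loss of arm $j$ is $\tau_{s-1}$. Since losses are nonnegative, \eqref{eq:windows} shows that the regret on $\calI_{s,j}$ is at least
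\[
\frac{\tau_s}4-\tau_{s-1}\ge\frac{\tau_s}8\ge\frac{CK}8.
\]

It remains to treat the second term. Let $v=K^{1-1/q}B\le KT$. If $v\le K^2$, then the first term attains the maximum and we are done. Otherwise, $T'=\lfloor v/K\rfloor$ satisfies $K\le T'\le T$ and $KT'\ge v/2$. Take the sequence of \citet{auer2002nonstochastic} for the first $T'$ rounds of the algorithm, and set all later losses to zero. At most $T'$ increments are nonzero, so $P_{T,q}\le K^{1/q}T'\le B$. The regret is at least $\sqrt{KT'}/20\ge\sqrt v/48$. Choosing whichever of the two sequences gives the larger bound completes the proof.
\end{proof}

\end{document}
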